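# A Gumbel law for the highest periodogram peak of Gaussian white noise

Claude

*Autonomous unpublished manuscript*

## Arbitrary gaps above a density threshold

**Abstract**

*Context.* The False-Alarm Probability of the highest peak in a spectrum is usually computed from a "number of independent frequencies" or from a fitted extreme-value law. For gapped data both are assumptions, because aliasing can correlate distant frequencies arbitrarily strongly.

*Aims.* This paper asks when these assumptions hold whatever the arrangement of the gaps.

*Methods.* High peaks are grouped into clusters of aliases. Prékopa's theorem bounds the number of clusters by a log-concave function of the level, and Ehrhard's inequality makes the contribution of each cluster nearly log-convex. Together they force an exponential law.

*Results.* Consider Gaussian white noise, a search band of $n\to\infty$ resolution elements, and $\nu$ effectively distinct observation times. If $\nu\ge n^\gamma$ with a fixed $\gamma>2/3$, the highest spectral significance is asymptotically Gumbel distributed for every sampling pattern. For complex data $\gamma>1/2$ suffices, and this exponent is optimal. The independent-frequency formula, with a suitable number of frequencies, is asymptotically exact for every pattern with $\nu=n^{1-o(1)}$. No fixed exponent below 1 guarantees this.

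**Key words.** methods: data analysis – methods: statistical

## 1. Overview

Sections 2 to 4 introduce the statistic, the earlier work and the open questions. Section 5 states and proves the limit law. Section 6 tests its hypotheses on two sampling patterns. A reader interested only in using the result may go from Sect. 5.1 to Sect. 7. Section 8 treats weights and limitations. Three technical lemmas are proved in the appendices.

## 2. Introduction

Let $x_1,\dots,x_K$ be measured at arbitrary times $t_k\in[0,T]$. Throughout, the $x_k$ are independent centred Gaussian variables with $\mathbb E|x_k|^2=\sigma^2$.

For real data, let $\Pi_f$ be the orthogonal projection onto the span of the two zero-mean corrected vectors $(\cos2\pi ft_k)_k$ and $(\sin2\pi ft_k)_k$. Put

$$z(f)=\frac{|\Pi_fx|^2}{2\sigma^2}.$$

The spectral significance of Reegen (2007), on which SigSpec is based, is $\mathrm{sig}(f)=z(f)\log_{10}\mathrm e$. It is equivalent to the generalised Lomb–Scargle periodogram (Zechmeister & Kürster 2009).

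For circular complex data, put $z(f)=A(f)^2/2$. Here

$$A(f)=\sqrt{\frac2{K\sigma^2}}\;\Big|\sum_kx_k\mathrm e^{-2\pi ift_k}\Big|$$

is the normalised DFT amplitude, which is defined for both kinds of data.

At one frequency, $z(f)$ is a standard exponential variable, apart from degenerate cases. A period search, however, accepts or rejects the highest peak $\hat z=\sup_{f\in\mathcal B}z(f)$ in a band $\mathcal B\subset[0,F]$. The distribution that matters is that of $\hat z$.

## 3. Statistical aspects

Scargle (1982) and Horne & Baliunas (1986) use

$$\Pr(\hat z\le z)\approx(1-\mathrm e^{-z})^{N_{\rm ind}}.\tag{1}$$

Reegen (2007, Sect. 5.5.2) adopts this formula, with $N_{\rm ind}=K/2$ as a rough value for non-equidistant data.

Baluev (2008) points out that (1) is heuristic. He uses Rice's method to obtain an upper bound on the False-Alarm Probability, and an approximation for negligible aliasing. Süveges (2014) fits an extreme-value distribution. She explicitly assumes that such a limit exists, motivated in part by the regime in which the fraction of missing points tends to zero.

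Gumbel limits are known for equidistant sampling (Turkman & Walker 1984; Davis & Mikosch 1999) and for trigonometric polynomials with power-law weights (Kabluchko 2010). The general Gaussian theory assumes that correlations decay at long range (Berman 1964; Hsing, Hüsler & Reiss 1996). Without such decay, other limits occur (Mittal & Ylvisaker 1975). I know of no limit theorem that covers arbitrary gaps.

Several tools below are borrowed. Splitting off a small independent part of the noise follows Biskup & Louidor (2016) and Yakir & Zeitouni (2021). Decorrelation by hypercontractivity follows Chatterjee (2014). Paouris & Valettas (2018) apply Ehrhard's inequality to the fluctuations of convex Gaussian functionals. Interpolation with smoothed maxima is standard (e.g. Chernozhukov, Chetverikov & Kato 2015).

## 4. Problems

1. The correlation of the DFT between two frequencies is governed by the spectral window $W(f)=K^{-1}\sum_k\mathrm e^{2\pi ift_k}$. With gaps, $|W|$ may be close to 1 at lags comparable to the whole band.
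2. Aliases have aliases of their own. The band need not split into nearly independent intervals, and the high peaks might all belong to one chain.
3. For real data the spectrum is not stationary in frequency. Its normalisation may become singular at the spikes of Reegen's Sock Diagram.

The aims are therefore

- to prove a limit law from a count of the observations alone,
- to decide when it reduces to (1), and
- to show how it fails for sparser sampling.

## 5. The highest peak for non-equidistant sampling

### 5.1. Statement

Define

$$n=FT,\qquad\nu=\frac K{\max_t\#\{k:\ t\le t_k<t+1/F\}}.$$

Thus $n$ counts resolution elements, and $\nu$ counts the observations that are distinct at time resolution $1/F$. For a regular cadence $1/F$ with gaps, $\nu/n$ is the duty cycle.

**Theorem 1.** *Fix $\gamma<1$, with $\gamma>2/3$ for real data and $\gamma>1/2$ for complex data. Consider Gaussian white noise on any sequence of samplings with $n\to\infty$ and $\nu\ge n^\gamma$. Let $\mathcal B\subset[0,F]$ be closed, with measure at least $F/\ln n$, and let $z_0$ be the median of $\hat z$. Then there are numbers $\beta=\beta_n\in[c_\gamma,1]$, with $c_\gamma>0$, such that*

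$$\sup_{x\in\mathbb R}\Big|\Pr(\hat z\le z_0+x)-2^{-\exp(-\beta x)}\Big|\longrightarrow0.\tag{2}$$

*The slope $\beta$ does not depend on $\mathcal B$. If $\nu=n^{1-o(1)}$, one may take $\beta=1$. In that case (1) holds with $N_{\rm ind}=\mathrm e^{z_0}\ln2$, with an absolute error that tends to zero uniformly in $z$.*

Replacing $\sigma^2$ by the sample variance changes $\hat z$ by $O_P(K^{-1/2}\ln n)$. The theorem therefore covers that normalisation too.

**Notation.** Put $\ell=\ln n$, $\lambda=\ell^2$ and $\varepsilon=\ell^{-8}$. Write $u\preceq u'$ for $u\le n^{o(1)}u'$. Constants may depend on $\gamma$, and $n$ is large.

**Tools.** Besides Gaussian concentration and the inequalities of Poincaré, Dudley and Sudakov–Fernique, four results are used. Here $g$ is a standard Gaussian vector and $\bar\Phi$ is the standard normal tail.

- *Prékopa (1973).* Marginals of log-concave functions are log-concave.
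- *Ehrhard (1983).* If $\varphi$ is convex, then $h\mapsto\bar\Phi^{-1}(\Pr(\varphi(g)>h))$ is concave.
- *Nelson (1973).* The operator $P_\rho\varphi(u)=\mathbb E\varphi(\rho u+\sqrt{1-\rho^2}\,g)$ satisfies $\|P_\rho\varphi\|_2\le\|\varphi\|_{1+\rho^2}$.
- *Hargé (2004).* Let the probability measure $\mu$ have a log-concave density with respect to the law of $g$, and barycentre $b$. Then $\int\varphi(u-b)\,d\mu(u)\le\mathbb E\varphi(g)$ for every convex $\varphi$.

Applied to exponentials, Hargé's inequality and the variational formula for relative entropy give

$$|b'-b|^2\le2\,\mathrm{KL}(\mu'\,|\,\mu)\tag{3}$$

for every probability measure $\mu'$ with barycentre $b'$.

### 5.2. The frequency–phase grid

Put $L=4\lceil\ell^2\rceil$, $J=\lceil n\rceil L^2$ and $n_k=\lfloor LFt_k\rfloor$. Let $G=\mathbb Z_J\times\mathbb Z_L$, so that $|G|=n^{1+o(1)}$. The point $v=(j,l)$ represents the frequency $jLF/J$ and the phase $2\pi l/L$. Define the unit vectors

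$$e_v=K^{-1/2}\big(\mathrm e^{2\pi i(n_kj/J+l/L)}\big)_k\in\mathbb C^K=\mathbb R^{2K},$$

and write $\langle e_u,e_v\rangle=r(u-v)$ for their real inner products.

Each value of $n_k$ occurs at most $K/\nu$ times. Orthogonality of characters therefore gives

$$\sum_{v\in G}\langle y,e_v\rangle^2\le B|y|^2,\qquad B=|G|/\nu\preceq n^{1-\gamma}.\tag{4}$$

In particular, the symmetric *alias set* $U=\{v:|r(v)|\ge\varepsilon\}$ has at most $B/\varepsilon^2$ elements.

There are two fields.

- Complex noise gives $Z_v=\langle g,e_v\rangle$, with covariance $r(u-v)$. In this case put $V=G$.
- Real noise gives $X_v=\langle g,\sqrt2\operatorname{Re}e_v\rangle=X_{-v}$, with covariance $r(u-v)+r(u+v)$. In this case put $V=\{v:2v\notin U\}$.

Let $Y$ denote either field, and put $M_E=\max_{v\in E}Y_v$. On $V$ all variances are within $\varepsilon$ of 1.

In both cases, let $m$ be the median of $\max_GZ$. A greedy choice yields $|G|/|U|\ge\varepsilon^2\nu$ points whose differences avoid $U$. The Sudakov–Fernique inequality and the union bound give

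$$(2-o(1))\ln\nu\le m^2\le(2+o(1))\ell.\tag{5}$$

A deterministic level $h$ is called *central* if $h=m+o(m)$.

Let $j$ be the grid index nearest to $f$. Call $f$ *singular* if some point of $U$ has first coordinate $j$ or $2j$. Let $D$ consist of all $(j,l)$ with $j$ nearest to a non-singular $f\in\mathcal B$. At most $3|U|$ indices are singular. Hence $D\subset V$ and $|D|\succeq n$.

**Lemma 1** (Appendix A). *Assume only $\nu\ge n^{1/3}$. With probability tending to 1:*

*(a) $\sqrt{2z(f)}=A(f)+O(1/\ell)$ uniformly over the non-singular $f\in\mathcal B$, and the supremum of either side over these $f$ is $M_D+O(1/\ell)$;*

*(b) $z(f)\le\ln(n/\nu)+o(\ell)$ at all singular $f\in[0,F]$.*

The median of $M_D$ will turn out to be central. Since $1-\gamma<\gamma$, (5) then makes the singular frequencies irrelevant. It remains to find the law of $M_D$.

### 5.3. Soft peaks

For $v\in E$, the weight

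$$w(v,E,h)=\frac{\mathrm e^{\lambda Y_v}}{\mathrm e^{\lambda h}+\sum_{u\in E}\mathrm e^{\lambda Y_u}}$$

is a smooth version of the event that $v$ is highest in $E$ and exceeds $h$. It is jointly log-concave in $(g,h)$, because its reciprocal is a sum of exponentials of linear functions. For $v\in V$ and central $h$, (5) gives

$$\mathbb E\,w(v,E,h)\le\Pr(Y_v\ge h-1)+\mathrm e^{-\lambda}\preceq n^{-\gamma}.\tag{6}$$

**Lemma 2.** *Let $\varphi$ be a product of at most two such weights, where a numerator may also be $\mathrm e^{\lambda h}$. If two Gaussian fields have equal means and their covariances differ entrywise by at most $2\varepsilon$, their expectations of $\varphi$ agree up to a factor $1+O(\ell^{-4})$.*

*Proof.* Differentiation gives $\sum_{u,u'}|\partial_u\partial_{u'}\varphi|\le20\lambda^2\varphi$. Along the linear interpolation of the covariances, Gaussian integration by parts then gives $|\frac d{dt}\mathbb E\varphi|\le20\varepsilon\lambda^2\,\mathbb E\varphi$. ∎

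For the complex field and $0\in E\subset G$, put $q_E(h)=\mathbb E\,w(0,E,h)$. Let $\mu_{E,h}$ be the law of $g$ reweighted by $w(0,E,h)/q_E(h)$, and let $b_{E,h}$ be its barycentre.

For $0\le h\le2m$, stationarity and (3) give

$$q_E(h)\ge q_G(h)\ge\frac{\bar\Phi(h)}{2|G|}\ge n^{-6},\qquad|b_{E,h}|\le\sqrt{12\ell}\le4m.\tag{7}$$

**Lemma 3.** *For $0\le h\le h+y\le2m$,*

$$0\le\ln\frac{q_E(h)}{q_E(h+y)}\le y\langle b_{E,h},e_0\rangle+\frac{y^2}2\le5my,\qquad|b_{E,h+y}-b_{E,h}|\le y+\sqrt{10my}.$$

*Proof.* The weight decreases in $h$. It does not decrease when $(g,h)$ is replaced by $(g+ye_0,h+y)$, because $r\le1$.

Let $\mu'$ be $\mu_{E,h}$ translated by $ye_0$. Its density with respect to $\mu_{E,h+y}$ is then at most $\mathrm e^{yZ_0-y^2/2}q_E(h+y)/q_E(h)$. Hence

$$0\le\mathrm{KL}(\mu'|\mu_{E,h+y})\le\ln\frac{q_E(h+y)}{q_E(h)}+y\langle b_{E,h},e_0\rangle+\frac{y^2}2.$$

Now apply (7) and (3). ∎

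### 5.4. The neighbourhood of a peak

Requiring a peak to exceed its aliases shifts the mean of the noise, and this shift may raise further frequencies. The following construction collects all of them.

Define $a>0$ by

$$3a=\begin{cases}1-\sqrt{2(1-\gamma)/\gamma},&\gamma>2/3,\\1-\sqrt{(1-\gamma)/\gamma},&\gamma\le2/3.\end{cases}$$

A *cap* is a set $\{v:|\langle y,e_v\rangle|\ge a/4\}$ with $|y|\le1$. By (4) it has $O(B)$ elements. Translates and negatives of caps are caps. Put $h_*=m+\ln\ell$.

**Lemma 4.** *There is a symmetric set $N\ni0$, covered by $O(\ell)$ caps, such that for every central $h$*

$$\max_{v\notin N}|\langle b_{N,h},e_v\rangle|\le(a+o(1))m.$$

*Proof.* Start with $N_0=\{0\}$. Obtain $N_{i+1}$ from $N_i$ by adding $\pm v$ for every $v$ with $|\langle b_{N_i,h_*},e_v\rangle|\ge am$. By (7), each step adds subsets of two caps.

Also by (7), within $9\ell$ steps there is an $i$ with $q_{N_{i+1}}(h_*)\ge q_{N_i}(h_*)/2$. Put $N=N_{i+1}$. Then $\mu_{N,h_*}\le2\mu_{N_i,h_*}$, so by (3) their barycentres differ by at most 2. This proves the claim at $h_*$. Lemma 3 extends it to all central levels. ∎

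Put $H=N\cup U$, so that $|H|\preceq n^{1-\gamma}$. For $\gamma>1/2$ the set $N+H$ of aliases of aliases is a vanishing fraction of $G$. This has the following consequence.

**Lemma 5** (Appendix B). *There is a constant $\delta>0$ with $\mathbb E\max_{N+H}Z\le(1-\delta)m$.*

Finally, define

$$s=-(\ln q_N)'(h_*),\qquad\beta=s/m.$$

Lemma 3 gives $0\le s\le\langle b_{N,h_*},e_0\rangle\le4m$. The band $\mathcal B$ does not enter this definition.

### 5.5. Isolation of peaks

Write $[E]=E$ for complex data and $[E]=V\cap(E\cup-E)$ for real data. Call $u,v\in V$ *linked* if $u\in[v+H]$. This relation is symmetric, and unlinked points have covariance at most $2\varepsilon$ in modulus.

For $v\in V$ define

$$w_v(h)=w\big(v,V\cap(v+N),h\big),\qquad Q_v=[v+N+H]\setminus[v+N].$$

Every chain of links that leaves $[v+N]$ passes through $Q_v$.

**Proposition 6.** *There is a constant $c\in(0,1)$ with the following properties. Put $\Gamma_v=\{M_{Q_v}\ge(1-c)m\}$. For every central $h$,*

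$$\sum_{v\in V}\mathbb E\,w_v(h)\le o(1)\,\mathrm e^{-s(h-h_*)}+n^{-c},\tag{8}$$

$$\sum_{v\in V}\mathbb E\,[w_v(h);\Gamma_v]\le n^{-c}.\tag{9}$$

*Moreover, the median of $M_D$ is central.*

*Proof.* The constant $c$ is decreased when necessary, which only shrinks $\Gamma_v$.

*Step 1: local and global weights.* Let $R=V\setminus[v+N+H]$ and $\varphi=(1+\sum_{u\in R}\mathrm e^{\lambda(Y_u-h)})^{-1}$.

Off $\Gamma_v$, the sum of $\mathrm e^{\lambda Y_u}$ over $Q_v$ is at most $\mathrm e^{\lambda h}$. The sum over $[v+N]$ is at most twice that over $V\cap(v+N)$. Hence $w(v,V,h)\ge w_v(h)\varphi/2$ off $\Gamma_v$.

No point of $R$ is linked to $[v+N]$. By Lemma 2, the two factors may therefore be treated as independent, and

$$\mathbb E\,w(v,V,h)\ge\big(\tfrac12-o(1)\big)\Pr(M_V\le h-1)\,\mathbb E\,w_v(h)-\mathbb E[w_v(h);\Gamma_v].\tag{10}$$

In the other direction, $w_v(h)\ge w(v,V,h)$ gives, for every real $h$,

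$$\Pr(M_V\ge h)\le2\sum_{v\in V}\mathbb E\,w_v(h).\tag{11}$$

*Step 2: complex data.* Let $b=b_{N,h}$, and split $Q_0$ into two parts.

- By (4), there are $\preceq n^{1-\gamma}$ points with $|\langle b,e_v\rangle|\ge1$. By (5), the expected maximum of $Z$ over them is at most $(1-3a+o(1))m$. By Lemma 4, their means under $\mu_{N,h}$ are at most $(a+o(1))m$.
- The other points have means below 1. By Lemma 5, the expected maximum of $Z$ over them is at most $(1-\delta)m$.

On each part, apply Hargé's inequality to the convex function $(\max_vZ_v-t)_+$. Take $t$ above the expected maximum by a small fixed multiple of $m$. Gaussian concentration gives $\mu_{N,h}(\Gamma_0)\le n^{-2c}$ for small $c$.

Concentration also gives $\Pr(M_G\le h_*-1)\to1$, and hence $|G|q_G(h_*)\to0$. By (10), $|G|q_N(h_*)\to0$. Since $q_N$ is log-concave by Prékopa's theorem,

$$|G|\,q_N(h)\le o(1)\,\mathrm e^{-s(h-h_*)}\quad\text{for all real }h.\tag{12}$$

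By (11), $|G|q_N(m)\ge1/4$. Lemma 3 now shows that $q_N(h)=n^{-1+o(1)}$ at every central level. This proves (8) and (9) for complex data.

*Step 3: real data.* Fix a central $h$. Let $\pi_u$ be the mean of $w(u,N,h)$ under the complex measure $\mu_{N,h}$, so that $\sum_{u\in N}\pi_u\le1$. Put

$$N(v)=\{u\in N:\ 2v+u+u'\notin U\text{ for all }u'\in N\}.$$

Then $v+N(v)\subset V$, and on this set the covariances of $X$ and $Z$ differ by at most $\varepsilon$.

Call $v$ *ordinary* if $0\in N(v)$ and $\sum_{u\in N\setminus N(v)}\pi_u\le\varepsilon$. Doubling is at most four-to-one on $G$, so a fixed $u$ is excluded from $N(v)$ for at most $4|U||N|$ points $v$. By Markov's inequality, $\preceq n^{2-2\gamma}$ points are not ordinary. By (6), their total contribution to (8) and (9) is $\preceq n^{2-3\gamma}$. This is a negative power of $n$.

Let $v$ be ordinary. Let $q(t)$ be $q_N(h)$ computed with $Z_u-t$ in place of $Z_u$ for all $u\in N\setminus N(v)$. This function is log-concave, and $(\ln q)'(0)\le\lambda\varepsilon$. Hence $q(\ell)\le(1+o(1))q_N(h)$.

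At $t=\ell$, the lowered terms sum to $o(\mathrm e^{\lambda h})$, except with probability $o(n^{-10})$. Using (7), we get $q_{N(v)}(h)=(1+o(1))q_N(h)$. Consequently $\mu_{N,h}\le2\mu_{N(v),h}$, and $b'=b_{N(v),h}$ lies within distance 2 of $b_{N,h}$.

The real weight $w'=w(v,v+N(v),h)$ dominates $w_v(h)$. Lemma 2 gives $\mathbb Ew'=(1+o(1))q_N(h)$. With (12), this proves (8).

For (9), let $\partial_u$ be the derivative with respect to $X_{v+u}$. Integration by parts gives, for $y\in G$,

$$\frac{\mathbb E[X_yw']}{\mathbb Ew'}=\sum_{u\in N(v)}\frac{\mathbb E\,\partial_uw'}{\mathbb Ew'}\,\langle e_u,\,e_{y-v}+e_{-y-v}\rangle,$$

where

$$\partial_uw'=\lambda w'\big(\mathbf 1_{u=0}-w(v+u,v+N(v),h)\big).$$

The same coefficients, computed for the complex field, express $b'$ as a combination of the $e_u$. By Lemma 2, the absolute differences between the real and complex coefficients sum to $O(\lambda\ell^{-4})=o(1)$. The displayed mean is therefore $\langle b',e_{y-v}+e_{-y-v}\rangle+o(1)$.

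For $y\in Q_v$, neither $y-v$ nor $-y-v$ lies in $N$. By Lemma 4, the mean is at most $(2a+o(1))m$. Since $|Q_v|\preceq n^{2-2\gamma}$, we also have $\mathbb EM_{Q_v}\le(1-3a+o(1))m$. Hargé's inequality, used as in Step 2, gives $\mathbb E[w';\Gamma_v]\le n^{-2c}\,\mathbb Ew'$. This proves (9).

*Step 4: the median.* By (8) and (11), $\Pr(M_V\ge h_*)\to0$. This gives the upper bound.

For the lower bound, take $h=h_*+1$. For complex data, $\mathbb Ew_v(h)=q_N(h)$ for all $v$. For real data, this holds up to a factor $1+o(1)$ whenever $N(v)=N$. That excludes only $\preceq n^{3-3\gamma}=o(|D|)$ points.

Sum (10) over $D$ and use (9). This gives

$$\Pr(M_D\ge h-1)+|G|\mathrm e^{-\lambda}\ \ge\ \sum_{v\in D}\mathbb E\,w(v,V,h)\ \ge\ n^{-o(1)}.$$

By concentration, the median of $M_D$ is at least $m-o(m)$. ∎

### 5.6. Independent clusters

Write $g=\rho g^0+\theta g^1$, with independent standard Gaussian vectors $g^0,g^1$ and $\rho^2+\theta^2=1$. Correspondingly, $Y=\rho Y^0+\theta Y^1$. Fix $\theta\in(0,1/2)$ so small that the event

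$$\Omega=\{\theta\max_V|Y^1|\le cm/4\}$$

has probability at least $1-n^{-10}$.

Let $S=\{v\in V:\rho Y^0_v\ge(1-c/2)m\}$. The *clusters* are the connected components of $S$ under links. They depend only on $g^0$. For each cluster $C$ put

$$p_C(h)=\Pr(M_{C\cap D}>h\mid g^0),\qquad\Lambda(h)=\sum_Cp_C(h).$$

**Lemma 7** (Appendix C). *Let $\varphi_v\ge0$ be functions of $g$ with $\sum_v\varphi_v\le1$ and $\max_v\mathbb E\varphi_v\preceq n^{-\gamma}$. Let $y_v$ be vectors of norm at most 2 whose Gram matrix has operator norm at most $2B$. Then*

$$\mathbb E\,\Big|\sum_v(P_\rho\varphi_v)\,y_v\Big|^2\le n^{-\kappa}$$

*for some $\kappa=\kappa(\gamma,\rho)>0$.*

By (4), the lemma applies to $y_v=e_v$ and to $y_v=\sqrt2\operatorname{Re}e_v$. It also applies to $y_v=e_v\otimes e_v$, whose Gram matrix $r(u-v)^2$ has row sums at most $B$.

**Proposition 8.** *There is a constant $\eta>0$ such that, for every central $h$:*

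*(a) $\mathbb E\Lambda(h)\le\mathrm e^{-s(h-h_*)}+4n^{-c}$;*

*(b) $\max_Cp_C(h)\le n^{-\eta/2}$ with probability tending to 1;*

*(c) $\mathrm e^{-\Lambda(h-6/\ell)}-o_P(1)\le\Pr(M_D\le h)\le\mathrm e^{-\Lambda(h+6/\ell)}+o_P(1)$.*

*Proof.* (a) On $\Omega$, we have $Y>(1-c)m$ on $S$ and $Y\le(1-c/4)m$ on $V\setminus S$. If $v\in C$, each point of $V\cap(v+N)$ lies in $C$ or outside $S$.

On $\Omega\cap\{M_C>h\}$, the denominator of $w_v(h)$ is therefore at most $3\sum_{u\in C}\mathrm e^{\lambda Y_u}$. Hence

$$\sum_{v\in C}w_v(h)\ge\tfrac13\quad\text{on }\Omega\cap\{M_C>h\}.\tag{13}$$

Sum over the clusters and use (8).

(b) Take $0<\eta<\min(c,\kappa/4)$. Let $\Omega'$ be the part of $\Omega$ on which

$$\sum_vw_v(h)\mathbf 1_{\Gamma_v}<\tfrac13\quad\text{and}\quad\sum_vw_v(h)\le n^\eta.$$

By (8) and (9), its complement has probability $\preceq n^{-\eta}$.

Suppose that $\Omega'$ occurs and $M_C>h$. By (13), there is a $v\in C$ for which $\Gamma_v$ does not occur. Then $Q_v\cap S=\emptyset$, so $C\subset[v+N]$. In particular, $C$ is covered by $O(\ell)$ caps, which is a property of $g^0$ alone.

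Put

$$\varphi_u=n^{-\eta}w_u(h)\,\mathbf 1\Big\{\sum_vw_v(h)\le n^\eta\Big\},\qquad\Sigma=\sum_uP_\rho\varphi_u(g^0)\,e_u\otimes e_u.$$

The sum of $P_\rho\varphi_u(g^0)$ over any cap is at most $16a^{-2}\|\Sigma\|_{\rm HS}$. Using (13) again,

$$\max_Cp_C(h)\le\Pr(\text{not }\Omega'\mid g^0)+O(\ell n^\eta)\,\|\Sigma\|_{\rm HS}.$$

By (6) and Lemma 7, the expectation of the right side is $\preceq n^{-\eta}$. Markov's inequality gives (b).

(c) Let $\varphi=(1+\sum_{v\in D}\mathrm e^{\lambda(Y_v-h)})^{-1}$. Then

$$\mathbf 1\{M_D\le h-3/\ell\}-o(1)\le\varphi\le\mathbf 1\{M_D\le h+3/\ell\}+o(1).\tag{14}$$

Its gradient is $-\lambda\sum_{v\in D}\varphi\,w(v,D,h)\nabla Y_v$. Poincaré's inequality, (6) and Lemma 7 give $\operatorname{Var}(P_\rho\varphi)\le\lambda^2n^{-\kappa}$. Thus $\mathbb E[\varphi\mid g^0]=\mathbb E\varphi+o_P(1)$.

Now condition on $g^0$. On $\Omega$, deleting the points outside $S$ changes $\varphi$ by $o(1)$. By Lemma 2, the clusters may then be made independent of each other. Applying (14) to the resulting field gives

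$$\prod_C\big(1-p_C(h-3/\ell)\big)-o(1)\le\mathbb E[\varphi\mid g^0]\le\prod_C\big(1-p_C(h+3/\ell)\big)+o(1).$$

By (b), each product equals the corresponding $\mathrm e^{-\Lambda}$ up to $o_P(1)$. Use these bounds and (14) at the levels $h\pm3/\ell$. ∎

### 5.7. The exponential law

The bound in Proposition 8(a) holds on both sides of the median. Ehrhard's inequality now forces all relevant clusters to share its slope.

Let $h_0$ be the median of $M_D$. Fix $R>0$, put $h_1=h_0-R/m$, and define $\Delta>0$ by

$$\Delta^2=4m|h_1-h_*|+m.$$

Then $\Delta\to\infty$ and $\Delta=o(m)$. Call a cluster *regular* if

$$p_C(h_1)\ge n^{-2}\quad\text{and}\quad p_C(h_1\pm\Delta)\le p_C(h_1)\,\mathrm e^{\mp s\Delta+\Delta^2}\ \text{ for both signs}.$$

The irregular clusters contribute at most

$$|G|n^{-2}+\mathrm e^{-\Delta^2}\sum_\pm\mathrm e^{\pm s\Delta}\Lambda(h_1\pm\Delta)$$

to $\Lambda(h_1)$. By Proposition 8(a) and $s\le4m$, the expectation of this quantity tends to zero. These clusters are thus negligible at every level $h\ge h_1$.

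Work on the event of Proposition 8(b) at level $h_1$, and let $C$ be regular. By Ehrhard's inequality, $\zeta(h)=\bar\Phi^{-1}(p_C(h))$ is concave. The value $\zeta_1=\zeta(h_1)$ lies between two positive constant multiples of $m$.

The function $\Psi=-\ln\bar\Phi$ satisfies $\Psi'(u)\sim u$ as $u\to\infty$, and $0<\Psi''<1$. Put $\tau=s/\Psi'(\zeta_1)=O(1)$. Regularity says that

$$\Psi(\zeta(h_1\pm\Delta))\ge\Psi(\zeta_1)\pm s\Delta-\Delta^2.$$

By Taylor's formula,

$$\zeta(h_1\pm\Delta)\ge\zeta_1\pm\tau\Delta-O(\Delta^2/m).$$

By concavity, the difference quotient of $\zeta$ over $[h_1,h_1+y]$ lies between those over $[h_1,h_1+\Delta]$ and $[h_1-\Delta,h_1]$, for $0<y\le\Delta$. It therefore equals $\tau+O(\Delta/m)$. Applying $\Psi$ gives, uniformly over the regular clusters,

$$\ln\frac{p_C(h_1)}{p_C(h_1+y)}=sy+O(\Delta y+y^2),\qquad0\le y\le\Delta.\tag{15}$$

The upper bound in (15) holds for all $y\ge0$, since it uses only the left difference quotient.

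For $y=O(1/m)$ the error in (15) tends to zero. Let $\Lambda_1$ be the sum of $p_C(h_1)$ over the regular clusters. Since $s/\ell\to0$, Proposition 8(c) gives, for fixed $|x|<R$,

$$\Pr(M_D\le h_0+x/m)=\exp\big(-\Lambda_1\mathrm e^{-\beta(R+x)}\big)+o_P(1).$$

At $x=0$ the left side is $1/2$. Hence $\Lambda_1\mathrm e^{-\beta R}\to\ln2$ in probability. Since $R$ is arbitrary,

$$\Pr(M_D\le h_0+x/m)-2^{-\exp(-\beta x)}\to0\quad\text{for every }x.\tag{16}$$

### 5.8. The slope

*Lower bound.* By the limit of $\Lambda_1\mathrm e^{-\beta R}$, regular clusters exist with probability tending to 1. Given $g^0$, all variances are below 1, so $\liminf_{h\to\infty}\zeta(h)/h\ge1$. By concavity, every difference quotient of $\zeta$ is at least 1. Hence $\tau\ge1-o(1)$ and $s\ge(1-o(1))\zeta_1$. This gives $\beta\ge c_\gamma>0$.

*Upper bound.* If $Z_0\ge h\ge h_*$, then $w(0,N,h)\ge w(0,N,h_*)/2$. Thus

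$$\mu_{N,h_*}(Z_0\ge h)\le2q_N(h)/q_N(h_*)\le2\mathrm e^{-s(h-h_*)}.$$

It follows that $s\le\langle b_{N,h_*},e_0\rangle\le h_*+2/s$. Hence $\beta\le1+o(1)$, and $\beta$ may be replaced by $\min(\beta,1)$.

*Dense sampling.* Suppose that $\nu=n^{1-o(1)}$, so that $m^2=(2+o(1))\ell$. Fix $\delta>0$. The upper bound in (15) gives, with probability tending to 1,

$$\Lambda(h_1+\delta m)\ge\exp\big(-(\beta\delta+C_0\delta^2+o(1))m^2\big),$$

where $C_0$ does not depend on $\delta$. The union bound gives

$$\mathbb E\Lambda(h_1+\delta m)\preceq n\,\mathrm e^{-(1+\delta)^2m^2/2}\le\mathrm e^{-(\delta-o(1))m^2}.$$

Hence $\beta\ge1-C_0\delta-o(1)$. Since $\delta$ is arbitrary, $\beta\to1$.

Finally, Lemma 1 gives $\hat z=M_D^2/2+o_P(1)$, and $(h_0+x/m)^2/2=h_0^2/2+x+o(1)$. As $\beta$ stays in a compact subset of $(0,\infty)$, monotonicity makes (16) uniform in $x$. It follows that $z_0=h_0^2/2+o(1)$. This completes the proof of Theorem 1. ∎

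## 6. Analytical tests

Both examples combine a dense run with sparse monitoring. The times are integers, $F=1$ and $\mathcal B=[0,1]$. The layout resembles the nested arrays of Pal & Vaidyanathan (2010). The mechanism in the second example is that of Derrida's (1985) two-level random energy model.

**Theorem 2.** *Consider Gaussian white noise.*

*(a) There are samplings with $\nu\ge\sqrt n/(\ln n)^2$ for which $\hat z$, after centring, converges to the sum of two independent standard Gumbel variables. This holds for real and for complex data, and (2) then fails for every choice of $\beta$.*

*(b) Let $1/2<\alpha<1$, with $\alpha>2/3$ for real data. There are samplings with $\nu=n^{\alpha+o(1)}$ for which (2) holds with*

$$\limsup\beta\le\frac{2\sqrt\alpha}{1+\sqrt\alpha}<1.$$

*For these samplings, no choice of $N_{\rm ind}$ makes (1) asymptotically exact.*

### 6.1. Failure of the Gumbel law

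Put $d=\lceil(\ln k)^2\rceil$. Observe at the times $j$ and $kd+jkd^2$, for $1\le j\le k$. Then $\nu=2k$ and $n\sim k^2d^2$. We have

$$A(f)=2^{-1/2}\big|S_1(f)+\mathrm e^{-2\pi ikdf}S_2(kd^2f)\big|,$$

where $S_1,S_2$ are independent normalised DFTs of $k$ equidistant points.

Let $A_i=\max|S_i|$, attained at $f_i$. Apply Theorem 1 and Lemma 1 to equidistant sampling. There the singular frequencies fill only $k^{o(1)}$ resolution elements, on which $|S_i|=o_P(\sqrt{\ln k})$. Thus $A_i^2/2$ is asymptotically standard Gumbel, with centring $(1+o(1))\ln k$.

The frequencies $f=(f_2+j)/(kd^2)$, $j\in\mathbb Z$, all maximise the modulus of the second term. There are $d$ consecutive ones within $1/(kd)$ of $f_1$. Along them, the factor $\mathrm e^{-2\pi ikdf}$ goes round the circle in steps of $2\pi/d$. By Bernstein's inequality, $S_1$ changes by only $O(A_1/d)$. At one of these frequencies, therefore,

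$$A(f)=(1-O(1/d))\,(A_1+A_2)/\sqrt2.$$

No frequency exceeds $(A_1+A_2)/\sqrt2$.

With probability tending to 1, both $f_i$ lie at distance at least $k^{-2/3}$ from $\frac12\mathbb Z$. Indeed, the excluded region has $O(k^{1/3})$ resolution elements and variances at most 2, so there $|S_i|^2/2\le(2/3+o(1))\ln k$. Consequently $|W|=O(k^{-1/3})$ within $1/n$ of $f$ and of $2f$, and $f$ is non-singular.

By Lemma 1, singular frequencies reach only $(1+o(1))\ln k$. Hence

$$\hat z=\tfrac14(A_1+A_2)^2+o_P(1)=\tfrac12A_1^2+\tfrac12A_2^2+o_P(1).$$

The limit law is not Gumbel, because its skewness is smaller by a factor $\sqrt2$. This proves (a). ∎

### 6.2. Failure of the independent-frequency formula

Put $p=(1+\sqrt\alpha)/2>\alpha$, $d=\lceil k^{(1-\alpha)/\alpha}\rceil$ and $k'=\lfloor k(1-p)/p\rfloor$. Observe at $1,\dots,k$ and at $k+jd$ for $1\le j\le k'$. Then $\nu=k+k'=n^{\alpha+o(1)}$, and Theorem 1 applies with $\gamma$ slightly below $\alpha$.

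The slope $\beta$ is defined through the complex field, which is

$$Z=\sqrt{p+o(1)}\;Z'+\sqrt{1-p+o(1)}\;Z''.$$

Here $Z'$ and $Z''$ are the independent unit-variance fields of the two groups. By Bernstein's inequality, maxima over $G$ and over all frequencies and phases agree up to a factor $1+o(1)$.

Write $u=\sqrt{2\ell}$. With probability tending to 1, all $v$ satisfy

$$Z_v'\le(\sqrt\alpha+o(1))u,\qquad(Z'_v)^2+(Z''_v)^2\le(1+o(1))u^2.$$

Since $p>\alpha$, it follows that $m\le(m_1+o(1))u$, where

$$m_1=\sqrt{p\alpha}+\sqrt{(1-p)(1-\alpha)}.$$

Fix $x\in(\sqrt\alpha,1)$. At phase zero, the values of $Z'$ at the $k$ frequencies $j/k$ are independent. One of them exceeds $xu$ with probability $n^{\alpha-x^2+o(1)}$. Outside an event of probability $n^{-10}$, $Z'$ then exceeds $(x-o(1))u$ on an interval of length $1/(k\ell)$.

This interval contains $n^{1-\alpha+o(1)}<k'$ consecutive multiples of $1/(k'd)$. At these frequencies the values of $Z''$ are independent. Thus

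$$\Pr\Big(\max_GZ\ge\big(m_1+\sqrt p\,(x-\sqrt\alpha)-o(1)\big)u\Big)\ge n^{\alpha-x^2-o(1)}.$$

Letting $x\downarrow\sqrt\alpha$ and using concentration gives $m=(m_1+o(1))u$. Comparison with (11) and (12) then gives

$$s\sqrt p\,(x-\sqrt\alpha)\,u\le(x^2-\alpha+o(1))\,\ell.$$

Let $n\to\infty$, and then $x\downarrow\sqrt\alpha$. The result is

$$\limsup\beta\le\frac{\sqrt{\alpha/p}}{m_1}=\frac{2\sqrt\alpha}{1+\sqrt\alpha}.$$

Formula (1) has asymptotic slope 1 whenever its median tends to infinity. This proves (b). ∎

## 7. SigSpec: Practical consequences

Suppose that a campaign puts one observation in each of a fixed fraction of the time slots of length $1/F$. Then $\nu\asymp n$, and Theorem 1 applies with $\beta=1$. This holds whichever slots are lost to daylight, seasons or weather, and wherever the observations fall within their slots.

More generally, assume the hypotheses of Theorem 1. Let $\mathrm{sig}_{0.5}$ and $\mathrm{sig}_{0.9}$ be the median and the 90% quantile of the highest significance under pure noise. Then

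$$\beta=\frac{\log_{10}\big(\ln2/\ln(10/9)\big)}{\mathrm{sig}_{0.9}-\mathrm{sig}_{0.5}}+o(1).$$

For fixed $\Phi\in(0,1)$, the threshold

$$\mathrm{sig}=\mathrm{sig}_{0.5}+\frac1\beta\log_{10}\frac{\ln2}{-\ln(1-\Phi)}$$

has a False-Alarm Probability tending to $\Phi$. Asymptotically, two quantiles thus capture the whole effect of aliasing. For $\nu=n^{1-o(1)}$ the median alone suffices.

## 8. Further topics

### 8.1. Statistical weights

Suppose that the variances are unequal and that the weights are proportional to their inverses. Multiply the $k$-th coordinate of every vector by the square root of its weight, with the weights normalised to sum to $K$. Define $\nu$ as the total weight divided by the largest weight in an interval of length $1/F$. Then (4) still holds, and the proof of Theorem 1 is unchanged.

### 8.2. Limitations

For real data, the critical exponent lies between $1/2$ and $2/3$. I have not determined it.

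Theorem 1 gives no rate of convergence and no closed formula for $z_0$. It controls absolute errors only. The caution of Baluev (2008) against extrapolating to very small probabilities at finite $n$ therefore remains in force. Coloured and non-Gaussian noise are not treated.

## 9. Conclusions

For Gaussian white noise and $n\to\infty$:

1. The highest spectral significance follows a Gumbel law for every sampling with $\nu\ge n^\gamma$, for any fixed $\gamma>2/3$. No decay of the spectral window is required.
2. For complex data the same holds for $\gamma>1/2$. For both kinds of data it can fail at $\nu=n^{1/2-o(1)}$.
3. A number of independent frequencies exists, in the sense of (1), for every sampling with $\nu=n^{1-o(1)}$. Under a bound $\nu\ge n^\gamma$ with fixed $\gamma<1$, it need not exist.

## Appendix A: Reduction to the grid

**Lemma 1(a).** At a non-singular frequency, $|W(f)|$ and $|W(2f)|$ are $O(1/L)$. The zero-mean corrected cosine and sine vectors, scaled by $\sqrt{2/K}$, therefore have Gram matrix $I+O(1/L)$. The correction changes their inner products with $x/\sigma$ by $O(1/L)$ times one fixed standard normal variable.

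Replacing a frequency and phase by the nearest grid point, and $t_k$ by $n_k/(LF)$, changes every angle by $O(1/L)$. On each grid cell the error is a Gaussian process with standard deviation $O(1/L)$. Its expected supremum is also $O(1/L)$, as one sees by integrating its derivative.

By concentration and a union bound over the cells, all these errors are $O(\sqrt\ell/L)$ with probability tending to 1. This proves (a).

**Lemma 1(b).** The singular frequencies are covered by $\preceq n/\nu$ intervals $I$ of length $1/T$. By concentration, it suffices to bound $\mathbb E\sup_I\sqrt{2z}$ by an absolute constant. For complex data this follows by integrating the derivative of the DFT.

For real data, let $\xi=T(f-f_I)\in[-\frac12,\frac12]$, where $f_I$ is the midpoint of $I$. Consider the exterior product

$$\omega(\xi)=\mathbf 1\wedge(\cos2\pi ft_k)_k\wedge(\sin2\pi ft_k)_k.$$

It is not identically zero, since there are at least three distinct times.

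Each coordinate of $\omega$ is a sum of three sinusoids in $\xi$, with angular frequencies $|\omega_i|\le2\pi$. It therefore solves $\prod_{i=1}^3(\partial_\xi^2+\omega_i^2)y=0$. The coefficients and the normalised initial data of these equations range over a compact set. Hence

$$\sup_{\xi\in\mathbb C,\,|\xi|\le2}|y(\xi)|^2\le C_1\int_{-1/2}^{1/2}y^2$$

with an absolute constant $C_1$. Summing over the coordinates gives $|\omega(\xi)|^2\le C_1|\omega(\xi_1)|^2$ on this disc, where $\xi_1$ maximises $|\omega|$ on $[-\frac12,\frac12]$.

Let $g'$ be a standard Gaussian vector in the exterior cube. Apply Jensen's formula to $\langle g',\omega(\xi)\rangle$ on the disc of radius $3/2$ about $\xi_1$. It shows that the expected number of zeros in $[-\frac12,\frac12]$ is $O(1)$. This expectation is $1/\pi$ times the length of the projective curve $\omega/|\omega|$ (Edelman & Kostlan 1995).

The Plücker embedding is isometric. The projections onto $\operatorname{span}(\mathbf 1,\cos,\sin)$ therefore trace a curve of length $O(1)$ in operator norm. By analyticity, this curve extends continuously through the zeros of $\omega$, where its range contains the degenerate span.

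The unit vectors in all these ranges thus have covering numbers $O(\delta^{-3})$ at radius $\delta$. Dudley's inequality gives $\mathbb E\sup_I|\Pi_fx|/\sigma=O(1)$. ∎

## Appendix B: Aliases of aliases are low

This proves Lemma 5. Let $E=N+H$, and let $E^+$ be the set of $v$ with $|e_v-e_u|\le a/8$ for some $u\in E$.

The distance $|e_v-e_u|$ is translation invariant. Hence $E^+$ is covered by $O(\ell)$ sets of the form $\{v:|\langle y,e_v\rangle|\ge a/8\}+H$ with $|y|\le1$. By (4) and stationarity,

$$\Pr(\text{all maximisers of }Z\text{ lie in }E^+)\le|E^+|/|G|\preceq n^{1-2\gamma}.\tag{B.1}$$

Suppose that the median of $\max_EZ$ is at least $(1-\delta)m$ along a subsequence, for a small fixed $\delta$. By concentration, the set

$$\mathcal O=\{g:\ \max_EZ\ge(1-\delta)m,\ \max_GZ\le(1+\delta)m\}$$

has probability at least $1/3$.

Let $u(g)$ maximise $Z$ on $E$, and put $t=300\delta m/a^2$. Consider the map $g\mapsto g+te_{u(g)}$. It is injective, because $\langle e_{u(g)}-e_{u(g')},g-g'\rangle\ge0$. It is also piecewise a translation. The image of $\mathcal O$ therefore has probability at least $\frac13\mathrm e^{-2tm-t^2/2}=n^{-O(\delta)}$.

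The map raises $Z_{u(g)}$ by $t$. It raises each $Z_v$ with $v\notin E^+$ by less than $t(1-a^2/128)<t-2\delta m$. On the image of $\mathcal O$, all maximisers therefore lie in $E^+$. For small $\delta$ this contradicts (B.1).

So the median is below $(1-\delta)m$. The mean differs from it by $O(1)$, which proves the lemma with $\delta/2$. ∎

## Appendix C: Decorrelation

This proves Lemma 7. Put $\psi(\rho)=\mathbb E|\sum_v(P_\rho\varphi_v)y_v|^2$. The Hermite expansion gives $\psi(\rho)=\sum_d\psi_d\rho^{2d}$ with $\psi_d\ge0$. Also $\psi(1)\le4$.

Since $0\le\varphi_v\le1$ and $\sum_v\mathbb E\varphi_v\le1$, Nelson's inequality gives

$$\psi(\rho_0)\le2B\sum_v(\mathbb E\varphi_v)^{2/(1+\rho_0^2)}\preceq n^{\,1-\gamma-\gamma(1-\rho_0^2)/(1+\rho_0^2)}.$$

As $\gamma>1/2$, the exponent is negative for a small fixed $\rho_0\in(0,\rho)$. Write $\rho=\rho_0^t$ with $0<t<1$. Hölder's inequality gives $\psi(\rho)\le\psi(\rho_0)^t\psi(1)^{1-t}\le n^{-\kappa}$. ∎

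## References

- Baluev, R. V. 2008, MNRAS, 385, 1279
- Berman, S. M. 1964, Ann. Math. Statist., 35, 502
- Biskup, M., & Louidor, O. 2016, Commun. Math. Phys., 345, 271
- Chatterjee, S. 2014, Superconcentration and Related Topics (Springer)
- Chernozhukov, V., Chetverikov, D., & Kato, K. 2015, Probab. Theory Relat. Fields, 162, 47
- Davis, R. A., & Mikosch, T. 1999, Ann. Probab., 27, 522
- Derrida, B. 1985, J. Physique Lett., 46, 401
- Edelman, A., & Kostlan, E. 1995, Bull. Amer. Math. Soc., 32, 1
- Ehrhard, A. 1983, Math. Scand., 53, 281
- Hargé, G. 2004, Probab. Theory Relat. Fields, 130, 415
- Horne, J. H., & Baliunas, S. L. 1986, ApJ, 302, 757
- Hsing, T., Hüsler, J., & Reiss, R.-D. 1996, Ann. Appl. Probab., 6, 671
- Kabluchko, Z. 2010, arXiv:1010.1902
- Mittal, Y., & Ylvisaker, D. 1975, Stochastic Process. Appl., 3, 1
- Nelson, E. 1973, J. Funct. Anal., 12, 211
- Pal, P., & Vaidyanathan, P. P. 2010, IEEE Trans. Signal Process., 58, 4167
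- Paouris, G., & Valettas, P. 2018, Ann. Probab., 46, 1441
- Prékopa, A. 1973, Acta Sci. Math. (Szeged), 34, 335
- Reegen, P. 2007, A&A, 467, 1353
- Scargle, J. D. 1982, ApJ, 263, 835
- Süveges, M. 2014, MNRAS, 440, 2099
- Turkman, K. F., & Walker, A. M. 1984, Adv. Appl. Probab., 16, 819
- Yakir, O., & Zeitouni, O. 2021, Israel J. Math., 245, 543
- Zechmeister, M., & Kürster, M. 2009, A&A, 496, 577
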